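# The deterministic complexity of nonsmooth convex decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex program is built from $m$ Lipschitz element functions, which can be evaluated separately. Element $i$ depends on $d_i$ variables, and $D=\sum d_i$. For every sparsity pattern and every accuracy $\epsilon\le D^{-C}$, with $C$ an absolute constant, we show that the best deterministic method for minimizing the sum of the elements needs $D\ln(1/\epsilon)$ evaluations in the worst case, up to a factor $O(\ln^6 D)$. If some elements are constraints, then the cost at such inverse polynomial accuracies is $D$, up to logarithmic factors. For sums of two or more dense elements, the lower bound also covers proximal and Lagrangian subproblems.

**Keywords:** Nonsmooth optimization, decomposition, bundle method, oracle complexity.

## 1 Introduction

We ask how many subproblems a decomposition method has to solve. The problems studied have the form

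$$(P)\left\{\begin{array}{ll}\underset{x}{\text{minimize}} & \sum_{i\in\mathcal O} f_i(x)\\ \text{subject to} & f_i(x)\le 0,\quad i\in\mathcal C\\ & x\in X=[-1,1]^n,\end{array}\right.$$

where $\mathcal O$ and $\mathcal C$ partition $\{1,\dots,m\}$. As in [8], the $f_i$ are called *elements*. Our standing assumptions are these.

**A1** $(P)$ is feasible. Element $i$ depends only on a known set $S_i$ of $d_i\ge1$ variables, and every variable lies in some $S_i$.

**A2** Each $f_i$ is finite and convex, and its subgradients at points of $X$ have Euclidean norm at most one.

**A3** A *call* names an index $i$ and a point $y$, and returns $f_i(y)$ and an arbitrary element of $\partial f_i(y)$. Methods are deterministic, and only their calls are counted.

The sets $S_i$, $\mathcal O$ and $\mathcal C$ form the *pattern*. Let $D_{\mathcal O}$ and $D_{\mathcal C}$ be the sums of $d_i$ over $\mathcal O$ and $\mathcal C$, and let $D=D_{\mathcal O}+D_{\mathcal C}\ge2$. An *$\epsilon$-solution* is a point of $X$ whose objective exceeds the optimal value by at most $\epsilon$, and which violates no constraint by more than $\epsilon$. For a given pattern, $N(\epsilon)$ is the least number of calls with which a method can guarantee an $\epsilon$-solution. The letters $c$ and $C$ denote positive absolute constants, whose values may change.

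The main example is the master problem of Benders decomposition [1], where a call solves one scenario subproblem. This application motivates the bundle filter method of Fletcher and Leyffer [6]. They observe that several constraints can either be merged into their maximum or be given separate bundles. Separate bundles make it possible to skip elements whose models look adequate, and the question is how much this can save.

The centre of gravity method evaluates all elements at $O(n\ln(D/\epsilon))$ points [11]. Dong, Jiang, Lee, Padmanabhan and Ye [5] reduce the total for sums to $O(D\ln(D/\epsilon))$ calls; see also [7]. They note that some problems need this many calls, by the classical lower bound for a single function. That argument cannot give more than order $n\ln(1/\epsilon)$, so it does not account for the sharing of variables. In the dense case, where $D=mn$, it leaves a gap of a factor $m$.

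The lower bound closest to ours is due to Woodworth and Srebro [13]. They show that deterministic methods need order $m/\epsilon$ calls for an average of $m$ functions. However, their dimension is also of order $m/\epsilon$, so the bound is again of order $n$. Carmon, Jambulapati, Jin and Sidford [2] prove a bound of order $m\epsilon^{-2/3}$ for a maximum of functions. It covers randomized methods, but needs a dimension much larger than $\epsilon^{-2/3}$.

Our main result, Theorem 4.4, states that under A1 to A3,

$$c\,\frac{D_{\mathcal O}\ln(1/\epsilon)+D_{\mathcal C}}{\ln^6 D}\ \le\ N(\epsilon)\ \le\ C\,D\ln(1/\epsilon)$$

for **every pattern** and all $\epsilon\le D^{-C}$. Thus, up to logarithmic factors in $D$, minimizing a sum costs as much as minimizing all of its elements one by one, however they are coupled. In the dense case, no deterministic rule for skipping scenarios improves on the centre of gravity method by more than logarithmic factors at these accuracies. For dense sums with $m\ge2$, this remains true if the subproblems may carry arbitrary penalties (Theorem 4.2).

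We do not remove the logarithmic gap, and we do not prove that the factor $\ln(1/\epsilon)$ is needed for the constraints. No claim is made about randomized methods.

Section 2 gives a short proof of the upper bound. Section 3 analyses a game with hidden linear equations, which is the core of the lower bound. Section 4 converts this game into convex functions and extends it to all patterns.

## 2 A two-sided bundle method

The bound in this section is essentially that of [5], as is the idea of refining inner and outer approximations together. We include a different proof, so that both bounds are established in the same deterministic model.

First consider minimizing $F=\sum_{i=1}^m f_i$ over $X$, and let $x^*$ be a minimizer. After $m$ calls we may subtract constants so that $f_i(0)=0$. Then $|f_i|\le d_i$ on $X$.

### 2.1 The bundle

The bundle is a polytope $\Omega$ of vectors $\omega=(x,t,g,b)$. Here $t_i$ is a candidate upper bound on $f_i(x)$, and $y\mapsto g_i^Ty+b_i$ is a candidate minorant of $f_i$, with $g_i$ supported on $S_i$. Initially $\Omega$ is the box

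$$\Omega_0=\{x\in X,\ \ -d_i\le t_i\le2d_i,\ \ \|g_i\|_\infty\le1,\ \ -3d_i\le b_i\le0\ \ \forall i\},$$

whose dimension is at most $4D$. A call $(i,y)$ that returns the subgradient $s$ adds the two cuts

$$t_i\ge f_i(y)+s^T(x-y),\qquad g_i^Ty+b_i\le f_i(y).\tag{2.1}$$

For $y\in X$, define $V_y(\omega)=\sum_i(g_i^Ty+b_i-t_i)$. Note that $|V_y|\le6D$ on $\Omega_0$.

### 2.2 The algorithm

Let $\theta=(20D/\epsilon)^2$, $J=\lceil18D^2\theta^2\rceil$ and $\eta=\theta/J$. Given the serious points $y^1,\dots,y^k$ found so far, compute the centroid $(\hat x,\hat t,\hat g,\hat b)$ of the density on $\Omega$ proportional to $\exp(\eta\sum_jV_{y^j})$.

1. If $\hat g_i^T\hat x+\hat b_i>\hat t_i$ for some $i$, take a *null step*: make the call $(i,\hat x)$ and add (2.1).
2. Otherwise take a *serious step*: set $y^{k+1}=\hat x$, without a call.

After $J$ serious steps, return the average of the serious points.

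**Theorem 2.1** *Under A1 to A3, $N(\epsilon)\le CD\ln(D/\epsilon)$ for $0<\epsilon\le1$.*

**Proof.** Let $Z=\operatorname{vol}(\Omega_0)^{-1}\int_\Omega\exp(\eta\sum_jV_{y^j})$. At a null step the centroid violates one of the cuts (2.1). A half-space containing the centroid of a log-concave density has mass at least $1/e$ [9]. Hence $\ln Z$ falls by at least $0.45$.

At a serious step $V_{\hat x}$ has nonpositive mean. By Hoeffding's lemma, $\ln Z$ rises by at most $18\eta^2D^2$. After $\nu$ null steps and $k\le J$ serious steps, we therefore have $\ln Z\le1-0.45\nu$.

Let $\bar y$ be the current average, or $0$ if $k=0$. Form $\omega^*\in\Omega_0$ from $x^*$, the values $f_i(x^*)$, and tangents to the $f_i$ at $\bar y$. Then $V_{\bar y}(\omega^*)=\Delta:=F(\bar y)-F(x^*)\ge0$.

No cut removes $\omega^*$ or any point of $\Omega_1=\{\omega\in\Omega_0: t_i\ge d_i,\ b_i\le-2d_i\ \forall i\}$. Integrating over $(1-\delta)\omega^*+\delta\Omega_1$, with $\delta=1/(6D\theta)$, gives

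$$\ln Z\ge k\eta\Delta/2-1-4D\ln(6D\theta)-2m\ln3.$$

Combining the two estimates,

$$0.45\nu+k\eta\Delta/2\ \le\ 8D\ln(6D\theta)\ \le\ 24D\ln(20D/\epsilon).$$

This bounds the number of calls, and gives $\Delta\le\epsilon$ when $k=J$.

For general $(P)$, minimize $\frac{\epsilon}{3D}\sum_{\mathcal O}f_i+\sum_{\mathcal C}\max\{0,f_i\}$ to accuracy $\epsilon^2/(3D)$. The objective of $(P)$ varies by at most $2D$ on $X$, so the result is an $\epsilon$-solution. □

## 3 Hidden equations

This section shows that about $n$ linear equations, distributed over $m$ lists, can withstand nearly $mn$ tests. Throughout, $m\ge2$ and $H=2mn$.

### 3.1 The game

An adversary holds $m$ lists of equations $a^Tx=b$ in $\mathbb R^n$. In a *move*, the player names a list $i$ and a point $y$. At the start and after each move, the adversary may append equations. An equation appended to list $i$ must hold at every point named with $i$ so far. Let $\operatorname{res}(x)$ be the sum of $|a^Tx-b|$ over all equations.

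**Lemma 3.1** *There is an integer $q\ge\max\{1,\,c\,mn/\ln^2H\}$ for which the adversary can play $q$ moves with the following properties.*

*(i) There are at most $n$ equations, and each has $\|a\|\le H^{12}$ and $|b|\le1$.*

*(ii) At all times the equations have a common solution of norm at most $H$.*

*(iii) At the end, $\|x-y\|+\operatorname{res}(x)\ge H^{-3}$ for every named point $y$ and every $x$ with $\|x\|\le H^2$.*

The adversary builds a chain $1=u_0^Tx=u_1^Tx=\cdots$, in the manner of [12, 13]. Usually each link is chosen orthogonal to all earlier points, which is impossible once these span $\mathbb R^n$. Instead, we split each link into a few pieces and place them in different lists. A piece need only be orthogonal to the points of its own list.

Set

$$\gamma=H^{-24},\qquad L=\ln(1/\gamma),\qquad \tau=16L/m,\qquad s_0=\lceil64L^2\rceil.$$

### 3.2 Free subspaces

In this subsection $m\ge64L$, so that $\tau\le1/4$. Each list has a *free subspace* $E_i$, initially $\mathbb R^n$, with orthogonal projector $P_i$. Put

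$$M=\gamma I+\sum_iP_i,\qquad \|a\|_*^2=a^TM^{-1}a.$$

To *delete* a unit vector $e\in E_i$ is to replace $E_i$ by $E_i\cap e^\perp$. This subtracts $ee^T$ from $M$. After a move $(i,y)$, apply the first rule below once, and then the other two for as long as possible.

1. If $P_iy\ne0$, delete $P_iy/\|P_iy\|$ from $E_i$.
2. If $0<\dim E_j<3n/4$, delete an orthonormal basis of $E_j$.
3. If a unit vector $e\in E_j$ has $\|e\|_*^2>\tau$, delete it.

Thus $E_i$ is orthogonal to all points named with $i$. The deletions are counted by a determinant argument of the kind used in online row sampling [4].

**Lemma 3.2** *In $q$ moves there are at most $8q$ deletions, and $\ln\det M$ falls by at most $16Lq/m$. At most $16q/m$ eigenvalues of $M$ are less than one.*

**Proof.** Let $Q$ be the number of deletions, of which $Q_3$ are made by rule 3. Rule 2 acts on a list only after more than $n/4$ other deletions from it. Hence $Q\le4(q+Q_3)$.

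The eigenvalues of $M$ are $\gamma+m-\delta_j$, where $0\le\delta_j\le m$ and $\sum\delta_j=Q$. By convexity, the fall in $\ln\det M$ is

$$-\sum_j\ln\Big(1-\frac{\delta_j}{m+\gamma}\Big)\ \le\ \frac Qm\ln\Big(1+\frac m\gamma\Big)\ \le\ \frac{2LQ}{m}.$$

Deleting $e$ multiplies $\det M$ by $1-\|e\|_*^2$. It follows that $\tau Q_3\le2LQ/m$, that is, $Q_3\le Q/8$. Therefore $Q\le8q$. Finally, an eigenvalue below one has $\delta_j\ge m/2$. □

The next lemma splits a link by a greedy procedure, as in matching pursuit [10].

**Lemma 3.3** *Suppose that rule 3 does not apply. Let $i_0$ be any index and let $\|a\|_*\le3H^6$. Then*

$$a=g_1+\dots+g_s+e,$$

*where $s\le s_0$, $0\ne g_j\in E_{i_j}$, $i_j\ne i_0$, $\|g_j\|\le H^8$ and $\|e\|\le6s_0H^{-6}$.*

**Proof.** Start with the residual $r=a$. While $r\ne0$, put $h=M^{-1}r$, so that

$$\|r\|_*^2=\gamma\|h\|^2+\sum_i\|P_ih\|^2.$$

We have $\|P_ih\|_*^2\le\tau\|P_ih\|^2$ and $M\succeq\gamma I$. Expanding the squares therefore gives

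$$\|r-P_ih/\tau\|_*^2\le\|r\|_*^2-\|P_ih\|^2/\tau,\qquad \|r-\gamma h\|_*^2\le\|r\|_*^2-\gamma\|h\|^2.$$

In particular, $\|P_ih\|^2\le\tau\|r\|_*^2\le\|r\|_*^2/4$ for every $i$.

If $\gamma\|h\|^2\ge\|r\|_*^2/4$, transfer $\gamma h$ from $r$ to $e$. This vector has norm at most $\sqrt\gamma\|a\|_*$. Otherwise some $i\ne i_0$ has $\|P_ih\|^2\ge\|r\|_*^2/(2m)$. In that case subtract the piece $P_ih/\tau$ from $r$. Its norm is at most $\|a\|_*/\sqrt\tau\le H^8$.

Either step multiplies $\|r\|_*^2$ by at most $1-1/(32L)$. After at most $s_0$ steps,

$$\|r\|^2\le(m+1)\gamma^2\|a\|_*^2\le\gamma\|a\|_*^2.$$

Adding this residual to $e$ gives $\|e\|\le(s_0+1)\sqrt\gamma\|a\|_*\le6s_0H^{-6}$. □

### 3.3 The adversary

**Proof of Lemma 3.1.** In each case below, $q\le mn$. We produce a unit vector $u$, a number $\beta\in[1,2]$ and a vector $w$ such that

$$|w^Tx-1|\le\operatorname{res}(x)\ \ \forall x,\qquad \|w-\beta u\|\le H^{-5},\tag{3.1}$$

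$$|\beta u^Ty-1|\ge1/(2H)\quad\text{for every named } y.\tag{3.2}$$

For $\|x\|\le H^2$ these give $1/(2H)\le2\|x-y\|+\operatorname{res}(x)+H^{-3}$. Since $H\ge4$, this implies (iii).

Once $u$ and the named points are known, a $\beta$ satisfying (3.2) exists. Indeed, some number in $[\frac12,1]$ is at distance at least $1/(4q)$ from all $q$ values $u^Ty$, and we take it as $1/\beta$.

**Case 1:** $n<32s_0$. Let $q=m-1$. At the end some list has not been named. Append $\beta u^Tx=1$ to it, where $u$ is any unit vector and $\beta$ satisfies (3.2). Take $w=\beta u$.

**Case 2:** $n\ge32s_0$ and $m<64L$. Let $q=\lfloor n/2\rfloor-1$. Begin with an equation $u_0^Tx=1$, where $\|u_0\|=1$. After move $k$, choose a unit vector $u_k$ orthogonal to all named points and to $u_0,\dots,u_{k-1}$. Append $(u_{k-1}-u_k)^Tx=0$ to a list other than the one just named. The sum of the $u_k$ is a solution of norm at most $\sqrt n$. Take $w=u=u_q$ and $\beta=1$.

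**Case 3:** $n\ge32s_0$ and $m\ge64L$. Let $q=\lfloor mn/(1024s_0)\rfloor$. The adversary maintains the free subspaces, a unit vector $u$, a vector $w$ and a solution $\bar x$. Begin with an equation $u_0^Tx=1$, where $\|u_0\|=1$, and with $u=w=\bar x=u_0$.

All later equations will be homogeneous, and $w$ will be $u_0$ minus the sum of their normals. This ensures the first part of (3.1).

If $\|u\|_*>H^6$ after the deletions of a move, the adversary makes a *switch*, described below, with $\beta=1$. A switch replaces $u$ by a unit vector with $\|u\|_*\le1$. After the last move, and any switch caused by it, one further switch is made with $\beta$ chosen to satisfy (3.2).

*Counting the switches.* From the choice of $u$ to the switch that it causes, $M$ decreases and $u^TM^{-1}u$ grows by a factor of more than $\gamma^{-1/2}$. Hence $\ln\det M$ falls by at least $L/2$. By Lemma 3.2, the total number $T$ of switches satisfies

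$$T\le32q/m+1\le n/(16s_0).\tag{3.3}$$

Each switch will append at most $s_0$ equations. So there are never more than $1+n/16$ equations.

*Splitting the link.* Choose a unit vector $u'$ that is orthogonal to $\bar x$, to all existing normals, and to the eigenvectors of the current $M$ with eigenvalue below one. There are at most $n/64$ such eigenvectors, so this is possible. It gives $\|u'\|_*\le1$. In the final switch, $\beta$ is chosen at this point, using $u'$ in (3.2).

For the rest of the switch, $M$ and the $E_i$ have the values they had *before* the current move, and $i_0$ is the list just named. In the final switch we use the current values and any $i_0$. In both situations, $\|u\|_*\le H^6$ and $\|u'\|_*\le1$. Lemma 3.3 gives

$$u-\beta u'=g_1+\dots+g_s+e.$$

Put $w'=w-\sum g_j$. Then $w'-\beta u'=(w-u)+e$, so the errors of successive switches add. By (3.3),

$$\|w'-\beta u'\|\le6Ts_0H^{-6}\le H^{-5}.\tag{3.4}$$

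*Appending the equations.* Requiring each $g_j^Tx$ to vanish might make the system inconsistent. We therefore join the pieces by linking vectors.

Each $E_{i_j}$ is nonzero, and so has dimension at least $3n/4$ by rule 2. Choose orthonormal vectors $v_j\in E_{i_j}\cap E_{i_{j+1}}$, for $1\le j<s$, that are orthogonal to $\bar x$, to $u'$, to all $g_l$ and to all existing normals. Each intersection has dimension at least $n/2$, and there are at most $3n/16+3$ conditions. So these vectors exist.

With $v_0=v_s=0$, append

$$\big(g_j+H^{11}(v_j-v_{j-1})\big)^Tx=0\tag{3.5}$$

to list $i_j$, for $j=1,\dots,s$. This is allowed, because the normal lies in $E_{i_j}$, which is orthogonal to all points named with $i_j$. The new normals have norm at most $H^{12}$, and their sum is $w-w'$.

*Updating the solution.* Every point $\tilde x=\bar x+tu'$ solves the old equations, and so has $w^T\tilde x=1$. By (3.4) and $\|\bar x\|\le H$, we have $|w'^T\bar x|\le1$ and $w'^Tu'\ge\frac12$. Thus $w'^T\tilde x=1$ for some $t$ with $|t|\le4$.

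For this $t$, put $\sigma_j=(g_1+\dots+g_j)^T\tilde x$. Then $\sigma_0=\sigma_s=0$ and $|\sigma_j|\le H^{10}$. Define

$$\bar x'=\tilde x-H^{-11}\sum_{j<s}\sigma_jv_j.$$

This point solves the old equations. The left side of (3.5) at $\bar x'$ is $g_j^T\tilde x-\sigma_j+\sigma_{j-1}=0$, so it solves the new ones too.

By orthogonality, $\|\bar x'\|^2\le\|\bar x\|^2+17$. Inductively, $\|\bar x'\|^2\le1+17T\le H^2$. The switch ends by replacing $(u,w,\bar x)$ with $(u',w',\bar x')$. This establishes (i), (ii), (3.1) and (3.2).

In all three cases $q\ge c\,mn/\ln^2H$. □

## 4 Complexity analysis

Lemma 4.1 converts the equations into convex functions and repeats the game at smaller and smaller scales, following the principle of [11]. This gives the dense case, Theorem 4.2. Lemma 4.3 then shows how to embed dense problems in an arbitrary pattern, and Theorem 4.4 collects the bounds.

In the *function game*, the adversary holds convex functions $\phi_1,\dots,\phi_m$ on $\mathbb R^n$, with $m\ge2$. The player again names pairs $(i,y)$. After each move, the adversary may replace the functions by pointwise larger convex functions. However, once $(i,y)$ has been named, $\phi_i$ must stay unchanged in some neighbourhood of $y$. Answers computed from the current functions are therefore valid for the final ones.

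**Lemma 4.1** *Let $q$ and $H$ be as in Lemma 3.1, and let $\Phi=\sum\phi_i$. Using functions that satisfy A2 at all times, the adversary can achieve either of the following.*

*(a) For any given integer $k\ge1$, play $kq$ moves so that the last named point $y$, if it lies in $X$, satisfies $\Phi(y)\ge\min_X\Phi+H^{-396k}$.*

*(b) Play $q$ moves with nonnegative functions that always have a common zero in $X$, so that the last named point $y$, if it lies in $X$, satisfies $\Phi(y)\ge H^{-22}$.*

**Proof.** Play the game of Lemma 3.1, and let

$$p_i(x)=\sum_{\text{list }i}\max\{0,\ H^8|a^Tx-b|-1\}.$$

A newly appended term vanishes near all points named with $i$, as required.

If $y$ is named and $\|y\|\le H^2$, then property (iii) gives $\sum p_i(y)\ge H^5-n\ge1$. By (i) and (ii), the functions $H^{-22}p_i(Hx)$ establish (b).

For (a), let $\Gamma=H^{22}$. We first drop A2 and prove the following claim by induction on $k$. The adversary can play $kq$ moves so that

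- $0\le\phi_i(x)\le2\Gamma(1+\|x\|^2)$ at all times;
- the final sum has a minimizer over $\mathbb R^n$ of norm at most $2\Gamma$;
- at the last named point, the final sum exceeds its minimum by at least $\Gamma^{-14k}$.

In the first $q$ moves, use $\phi_i(x)=\|x\|^2+p_i(x)$, which is at most $\Gamma(1+\|x\|^2)$. Let $z$ minimize the resulting sum. By (ii), $\Phi(z)\le mH^2$. Hence $\|z\|\le H$ and $\operatorname{res}(z)\le(mH^2+n)H^{-8}\le H^{-5}$. Property (iii) now gives

$$\|y-z\|\ge1/\Gamma\quad\text{for every point } y \text{ named so far}.\tag{4.1}$$

Strong convexity proves the claim for $k=1$.

For $k>1$, choose $s_i\in\partial\phi_i(z)$ with $\sum s_i=0$, and put $\ell_i(x)=\phi_i(z)+s_i^T(x-z)$. By its growth bound, $\phi_i$ is $\Gamma^2$-Lipschitz within distance one of $z$. Thus

$$\phi_i(x)-\ell_i(x)\ge\|x-z\|^2\ \ \forall x,\qquad \phi_i(x)-\ell_i(x)\le2\Gamma^2\|x-z\|\ \text{ if }\|x-z\|\le1.\tag{4.2}$$

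Now run the strategy for $k-1$ in the variable $\xi=\Gamma^6(x-z)$, and denote its functions by $\psi_i$. Present the player with

$$\tilde\phi_i(x)=\max\Big\{\phi_i(x),\ \ \ell_i(x)+\tfrac14\Gamma^{-2}+\Gamma^{-14}\psi_i(\xi)\Big\}.\tag{4.3}$$

The second term is always at most $\ell_i(x)+\frac12\Gamma^{-2}+\frac14\|x-z\|^2$. By (4.1) and (4.2), it is strictly below $\phi_i$ at the first $q$ named points. Near later points, $\tilde\phi_i$ stays unchanged because $\psi_i$ does. So the play is legal. Also $\tilde\phi_i\le\phi_i+\frac12\Gamma^{-2}$, which gives the growth bound.

Summing (4.3) gives

$$\sum\tilde\phi_i(x)\ \ge\ \Phi(z)+\tfrac m4\Gamma^{-2}+\Gamma^{-14}\sum\psi_i(\xi).$$

By (4.2), equality holds when $\|\xi\|\le2\Gamma$. This ball contains a minimizer $\xi^*$ of the final $\sum\psi_i$. Hence $z+\Gamma^{-6}\xi^*$ minimizes $\sum\tilde\phi_i$, and its norm is at most $2\Gamma$. The excess at the last point is at least $\Gamma^{-14}\Gamma^{-14(k-1)}$. The claim follows.

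Finally, replace each function $\phi_i(x)$ of the claim by $\Gamma^{-4}\phi_i(2\Gamma x)$. The new functions take values in $[0,1]$ on the ball of radius $\sqrt n+1$, and so satisfy A2. Their sum has a minimizer in $X$, and the excess is at least $\Gamma^{-18k}=H^{-396k}$. □

Many decomposition methods solve stronger subproblems than A3 allows. In a *subproblem call*, the method chooses $i$ and a proper lower semicontinuous function $\pi:X\to\mathbb R\cup\{+\infty\}$. It receives some minimizer $y$ of $f_i+\pi$ over $X$, together with $f_i(y)$ and all of $\partial f_i(y)$. The indicator function of a point gives a Benders subproblem. A linear $\pi$ gives a Lagrangian subproblem, and a quadratic $\pi$ gives a proximal one.

**Theorem 4.2** *Let $\mathcal C=\emptyset$, $m\ge2$, $d_i=n$ for all $i$, and $0<\epsilon\le(2mn)^{-400}$. A deterministic method that finds an $\epsilon$-solution for all elements satisfying A2 makes at least*

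$$c\,\frac{mn\ln(1/\epsilon)}{\ln^3(2mn)}$$

*calls in the worst case, even if subproblem calls are allowed.*

**Proof.** Use Lemma 4.1(a) with $k=\lfloor\ln(1/\epsilon)/(400\ln H)\rfloor\ge1$. Answer each call from the current functions, and regard its point $y$ as named. Repeated calls receive the same answer. Later changes increase the function concerned but leave it unchanged near $y$. So $y$ remains a minimizer of its subproblem, and all answers remain valid.

If the method stops after fewer than $kq$ calls, name its output in all remaining moves. For the final functions, the error of this output is at least $H^{-396k}>\epsilon$. □

In a sparse pattern, two elements may share only one variable or none. We will pass copies of a common vector between elements through chains of shared variables.

A set $U$ of variables *connects* a set $I$ of elements if two conditions hold. First, $U$ meets $S_i$ for each $i\in I$. Second, the graph on $I$ in which $i$ and $j$ are adjacent when $S_i\cap S_j\cap U\ne\emptyset$ is connected. The random colouring below follows the approach of Cheriyan and Salavatipour [3] to packing Steiner trees.

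**Lemma 4.3** *Take any nonempty family of elements, and let $D'$ be the sum of their $d_i$. The family contains disjoint nonempty clusters $I_1,\dots,I_r$, and there is an integer $n'\ge1$, such that*

$$n'\sum_l|I_l|\ge cD'/\ln^3D.$$

*Moreover, each cluster is connected by each of $n'$ sets of variables, and all $rn'$ of these sets are disjoint.*

**Proof.** Order the family by decreasing $d_i$. Since $D'\le(1+\ln D)\max_j jd_j$, there are $m'$ elements, each with at least $d$ variables, such that $m'd\ge D'/(1+\ln D)$. Put $\lambda=\lceil d/\log_2(2m')\rceil$.

Start with these elements as one cluster, which owns all the variables. Suppose that a cluster can be divided into two nonempty parts so that fewer than $\lambda$ of its variables occur in both. Then divide it. Give the shared variables to the larger part, breaking ties arbitrarily, and give each other variable to the part in which it occurs, if any. Repeat until no division is possible.

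An element loses at most $\lambda-1$ variables when it falls in the smaller part, and this happens at most $\log_2m'$ times. Since $(\lambda-1)\log_2(2m')<d$, every element retains at least $\lambda$ variables.

Let $h=\lceil3\ln(2D)\rceil$ and $n'=\lceil\lambda/(4h)\rceil$. Then $m'n'\ge cD'/\ln^3D$. A cluster with one element is connected by each variable that it retains. If $\lambda\le4h$, then $n'=1$, and any cluster is connected by the set of all its variables.

In the remaining case, colour the variables of the cluster independently and uniformly with $\lambda$ colours. Form $\lfloor\lambda/h\rfloor$ disjoint groups of $h$ colours. Fix one group, and expose its colours one at a time.

Suppose that the exposed variables leave $\kappa\ge2$ connected components. Each component shares at least $\lambda$ variables with the rest of the cluster, and none of these has been exposed. The next colour therefore joins it to another component with probability at least $1-1/e$. So the expected number of components after this colour is at most

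$$\kappa-\tfrac12(1-1/e)\kappa\ \le\ 1+0.7(\kappa-1).$$

It follows that the group fails to connect the cluster with probability at most $D\cdot0.7^h\le\frac12$. For some colouring, at least half of the groups succeed, and hence at least $n'$ do. □

**Theorem 4.4** *There are absolute constants $c,C>0$ such that, under A1 to A3, for every pattern and every $0<\epsilon\le D^{-C}$,*

$$c\,\frac{D_{\mathcal O}\ln(1/\epsilon)+D_{\mathcal C}}{\ln^6D}\ \le\ N(\epsilon)\ \le\ C\,D\ln(1/\epsilon).$$

*The lower bound remains valid if each call returns the whole subdifferential.*

**Proof.** The upper bound follows from Theorem 2.1. It suffices to prove the two terms of the lower bound separately.

**Case 1: the objective.** Assume $\mathcal O\ne\emptyset$ and apply Lemma 4.3 to $\mathcal O$. Set all elements outside the clusters to zero.

Consider a cluster $I$ with connecting sets $U_1,\dots,U_{n'}$. For each $i\in I$ and each $a$, choose one variable in $S_i\cap U_a$, and call its value $\xi^i_a(x)$. Given functions $\phi_i$ on $\mathbb R^{n'}$ that satisfy A2, define

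$$f_i(x)=\frac1{3D^2}\Big(\phi_i(\xi^i(x))+|I|\,\rho_i(x)\Big),\qquad \rho_i(x)=\sum_{a=1}^{n'}\ \sum_{j\in S_i\cap U_a}|x_j-\xi^i_a(x)|.\tag{4.4}$$

These functions have the required pattern and satisfy A2.

Fix $i_0\in I$. Following a path from $i$ to $i_0$ in each of the $n'$ connected graphs gives $\|\xi^i(x)-\xi^{i_0}(x)\|\le\sum_{j\in I}\rho_j(x)$. For $x\in X$ it follows that

$$3D^2\sum_{i\in I}f_i(x)\ \ge\ \sum_{i\in I}\phi_i(\xi^{i_0}(x)).\tag{4.5}$$

Equality holds when $x$ is constant on each $U_a$, so the two sides have the same minimum. Different clusters use disjoint variables. Hence the error in $(P)$ is at least the error in any one cluster.

Run the game of Lemma 4.1(a) separately in each cluster, treating a call $(i,y)$ as the move $(i,\xi^i(y))$. If $|I|=1$, take its $\phi_i$ to be the sum of the two functions of a game with $m=2$. A call then names the point for both functions, and (4.4) still satisfies A2. When a game ends, its functions are kept fixed. Each $f_i$ stays unchanged near the points at which it has been called, so all answers, including whole subdifferentials, remain valid.

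Since $|I|n'\le D$, every game has $H\le4D$. For $C$ sufficiently large, we can use the common value

$$k=\Big\lfloor\frac{\ln(1/(3D^2\epsilon))}{400\ln(4D)}\Big\rfloor\ \ge\ c\,\frac{\ln(1/\epsilon)}{\ln D}.$$

The game of cluster $l$ lasts for $kq_l$ moves, where $q_l\ge c|I_l|n'/\ln^2D$.

Suppose that the method stops after fewer than $\frac12\sum_lkq_l$ calls. Then some game is unfinished. Use the image $\xi^{i_0}$ of the output in all its remaining moves. By (4.5), the output has error at least $(4D)^{-396k}/(3D^2)>\epsilon$. Lemma 4.3 therefore gives

$$N(\epsilon)\ \ge\ \tfrac12\sum_lkq_l\ \ge\ cD_{\mathcal O}\ln(1/\epsilon)/\ln^6D.$$

**Case 2: the constraints.** Assume $\mathcal C\ne\emptyset$ and repeat the construction for $\mathcal C$, with a zero objective and the game of Lemma 4.1(b). In each cluster, copy a common zero of the $\phi_i$ into the sets $U_a$. This gives a feasible point, so A1 holds.

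If the method stops after fewer than $\frac12\sum_lq_l$ calls, finish an unfinished game as before. By (4.5), some constraint is violated at the output by at least $(4D)^{-22}/(3D^3)>\epsilon$. Hence $N(\epsilon)\ge cD_{\mathcal C}/\ln^5D$. □
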